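\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\e{\mathbf{e}}
\def\K{\mathsf{K}}
\def\U{\mathsf{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{How Many Views Determine a Fixed-Rank Deforming Shape?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-rigid structure from motion recovers a deforming object from orthographic views, assuming only that its shapes span a space of dimension $r$. The problem has no restricted isometry property, and the existing uniqueness theory needs on the order of $r^2$ views.

We show that with unknown cameras and at least $3r$ points, a generic scene has finitely many reconstructions if and only if there are at least $8r/5+1$ views. One more view makes the reconstruction unique. For known cameras we find the exact threshold for every number of points. It equals the parameter count below $\varphi^2r$ points, where $\varphi$ is the golden ratio, and follows a staircase of Fibonacci ratios above. Uniqueness with unknown cameras costs at most two further views and 26 further points, whatever the rank.
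\end{abstract}

\section{Introduction}
Rank constraints make it possible to reconstruct a deforming object from a single moving camera. In the model of Bregler et al.~\cite{bregler} the $3\times m$ matrix of point positions in view $i$ is a combination of $r$ basis shapes, and we observe its projection:
\begin{equation}
X_i=\sum_{k=1}^r c_{ik}B_k,\qquad M_i=R_iX_i,\qquad i=1,\dots,F.
\label{eq:model}
\end{equation}
The cameras $R_i\in\R^{2\times3}$ have orthonormal rows. (Unknown translations are removed by using one extra point as the origin.) Equivalently, the $F\times 3m$ matrix $X^\#$ whose rows are the vectorized shapes has rank at most $r$.

For known cameras, Dai et al.~\cite{dai} estimate $X^\#$ by minimizing its nuclear norm. Olsson, Carlsson and Bylow~\cite{ocb} instead solve
\begin{equation}
\min_X\ \mathcal R_r(X^\#)+\sum_i\|R_iX_i-M_i\|_F^2,
\label{eq:relax}
\end{equation}
where the non-convex regularizer $\mathcal R_r$ is non-negative and vanishes exactly on matrices of rank at most $r$. They prove uniqueness results under a restricted isometry property (RIP), and point out that this application has none, since rank one matrices lie in the null space. A basic question therefore remains even without noise: when is the true scene the only global minimizer of \eqref{eq:relax}? The same question arises when the cameras also have to be estimated.

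For rigid objects three views suffice, by Ullman's theorem~\cite{ullman}, and this remains true if the scale varies~\cite{koenderink}, which is the case $r=1$. For larger $r$, Xiao et al.~\cite{xiao} found that orthonormality of the cameras leaves the basis ambiguous, and Akhter et al.~\cite{akhter} showed that it nevertheless determines the shapes. These arguments, like those of \cite{dai}, assume $m\ge3r$ and solve linear equations for a $3r\times 3r$ Gram matrix. This takes on the order of $r^2$ views, specifically $(5r^2+5r)/4$ in \cite{dai}. Hartley and Vidal~\cite{hartley} need only linearly many perspective views, but they use all three rows of the projection matrices. Counting parameters, as in \cite{c3dpo}, gives necessary conditions only.

\subsection{Main Results and Contributions}
A \emph{reconstruction} is any choice of cameras and shapes with the observed images and $\rank X^\#\le r$. When the cameras are unknown we identify $(R_i,X_i)$ with $(\pm R_iO^T,\pm OX_i)$, where $O$ is a common orthogonal matrix and each view has its own sign.

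Our main result, Theorem~\ref{thm:main}, concerns unknown cameras and $m\ge3r$. A generic scene has finitely many reconstructions if and only if
\begin{equation}
F\ \ge\ \tfrac85\,r+1,
\end{equation}
and one more view gives uniqueness. For $r=10$, there is a continuum of solutions with 16 views and a single one with 18, whereas the Gram matrix approach needs 138.

For known cameras we determine the threshold for all $m$. The parameter count $2Fm\ge r(F+3m-r)$ suggests $F/r\ge(3\mu-1)/(2\mu-1)$ with $\mu=m/r$, but this is not always correct. Consider the sequence
\[
\mu_0=3,\quad \mu_{j+1}=3-1/\mu_j,\qquad\text{that is}\qquad 3,\ \tfrac83,\ \tfrac{21}8,\ \tfrac{55}{21},\ \dots,
\]
which decreases to $\varphi^2=(3+\sqrt5)/2$. For rational $\mu$, let $\bar\mu=\mu$ if $\mu<\varphi^2$, and otherwise let $\bar\mu$ be the largest $\mu_j$ not exceeding $\mu$. Define the non-increasing function
\begin{equation}
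\tau(\mu)=\frac{3\bar\mu-1}{2\bar\mu-1},\qquad \mu>\tfrac12 .
\end{equation}
Above $\varphi^2$ it takes the values $\frac85,\frac{21}{13},\frac{55}{34},\dots$. Theorem~\ref{thm:known} shows that there are finitely many reconstructions exactly when $F\ge\tau(m/r)\,r$, and again one more view gives uniqueness. For instance, $r=18$, $m=53$, $F=29$ gives 3074 equations in 3060 unknowns and still a continuum of solutions.

Theorem~\ref{thm:tradeoff} shows that the same function governs unknown cameras, up to two views and 26 points. Finally, for known cameras and $m>\varphi^2r$, Theorem~\ref{thm:linear} computes the noise-free minimizer of \eqref{eq:relax} by linear algebra from the minimal number of views.

Our work uses several existing ideas. Infinitesimal rigidity was applied to matrix completion in \cite{singer}, and extra samples are used to pass from finite to unique completion in \cite{pimentel}. We rely on a theorem of Schofield~\cite{schofield} and a frame construction of Casazza et al.~\cite{casazza}. Lemma~\ref{lem:kron}, which is the source of the Fibonacci numbers, also follows from \cite{gls,chk}, and the golden ratio appears in a related interpolation problem in \cite{huizenga}. The results of \cite{gls,chk} concern fully generic matrices. Here we have to handle the special matrices that cameras produce, as well as the unknown rotations.

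\subsection{Notation}
We write $c_i=(c_{i1},\dots,c_{ir})^T$, $B(c)=\sum_kc_kB_k$ and $V=\im B$. The viewing direction $n_i$ spans the kernel of $R_i$. Standard basis vectors are denoted $\e_k$, and $\omega$ is always a skew-symmetric $3\times3$ matrix. A property holds for \emph{generic} parameters if it holds outside a proper algebraic subset. For semialgebraic properties this is the same as holding almost everywhere. We assume $F>r$ and $2m>r$, since otherwise a generic scene plainly has a continuum of reconstructions.

\section{Rigidity Conditions}
A first order change of a camera has the form $\dot R_i=-R_i\omega_i$. The images are unchanged to first order if and only if $\dot X_i=\omega_iX_i+n_id_i^T$ for some $d_i\in\R^m$. At a point of rank $r$, the change $\dot X^\#$ is tangent to the rank $r$ matrices if and only if $\dot X_i$ modulo $V$ is a linear function of $c_i$. This gives the linear system
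\begin{equation}
\psi(c_i)=\omega_iB(c_i)+n_id_i^T \pmod V,\qquad i=1,\dots,F,
\label{eq:flex}
\end{equation}
whose unknowns are $\omega_i$, $d_i$ and a linear map $\psi:\R^r\to\R^{3\times m}/V$. The solutions with all $\omega_i=\omega$, all $d_i=0$ and $\psi=\omega B$ are called \emph{trivial}. The scene is \emph{rigid} if there are no others. It is \emph{depth rigid} if zero is the only solution with all $\omega_i=0$.

Both properties say that a matrix has its largest possible rank. Hence one example with injective $B$, real or complex, proves the property for generic real scenes. We use this repeatedly, and work over $\C$ when computing ranks.

\begin{lemma}\label{lem:finite}
If generic scenes are not rigid, a generic scene has a continuum of reconstructions. If they are rigid, it has finitely many. All of these are then rigid, have rank exactly $r$, and avoid any prescribed semialgebraic set of lower dimension. The same holds for known cameras with depth rigidity in place of rigidity.
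\end{lemma}
\begin{proof}
Let $\Omega$ be the set of pairs $(R,X)$ with $\rank X^\#\le r$. For unknown cameras we fix $R_1$ and let $f(R,X)=M$. For known cameras we let $f(R,X)=(R,M)$. At a point of rank $r$ the relevant property says that $df$ is injective. If this fails generically, the constant rank theorem gives a continuum.

Otherwise let $\Omega_0$ consist of the prescribed set, the points of lower rank and the points where $df$ is not injective. Then $\dim\Omega_0<\dim\Omega$. On $\Omega\setminus\Omega_0$ the fibers of $f$ are discrete and semialgebraic, hence finite. Therefore $f^{-1}(f(\Omega_0))$ has dimension at most $\dim\Omega_0$, and a generic fiber does not meet $\Omega_0$.
\end{proof}

\section{Known Cameras}
It will be useful to decouple $\dim V$ from $r$. For $1\le\rho<2m$, let $\K(F,r;m,\rho)$ be the statement that
\begin{equation}
\psi(c_i)=n_id_i^T\pmod V,\qquad i=1,\dots,F,
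\label{eq:depth}
\end{equation}
has only the zero solution for generic $c_i\in\C^r$, $n_i\in\C^3$ and a generic $V\subset\C^{3\times m}$ of dimension $\rho$. Depth rigidity is the case $\rho=r$.

Put $h=3m-\rho$ and $e=2m-\rho$. We may write $V=\ker\Phi$ for a generic linear map $\Phi:\C^{3\times m}\to\C^h$. The right hand side of \eqref{eq:depth} becomes $\Phi(n_i)d_i$, where $\Phi(n)=\sum_{l=1}^3n^{(l)}\Phi_l$ and the $\Phi_l$ are generic $h\times m$ matrices. Since $\Phi(n)$ is generically injective, adding views preserves $\K$.

\subsection{Scenes with Few Points}
We use the following case of Schofield's theorem \cite[Theorem 5.4]{schofield}, for the quiver with $t$ arrows pointing to a central vertex. Let $C_1,\dots,C_t\subset\C^r$ be generic subspaces of dimensions $F_1,\dots,F_t$, and let $E_1,\dots,E_t\subset\C^h$ be generic subspaces of codimension $e$. Then
\begin{equation}
\dim\{\psi:\ \psi(C_j)\subset E_j\text{ for all }j\}=\max\Big(h(r-u)-e\sum_j(F_j-u_j)\Big).
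\label{eq:schofield}
\end{equation}
The maximum is over those $(u,u_1,\dots,u_t)$ for which \emph{every} tuple $(C_j)$ of the given dimensions admits subspaces $W\subset\C^r$ and $W_j\subset W\cap C_j$ of dimensions $u$ and $u_j$.

\begin{lemma}\label{lem:few}
If $h\ge2e$ and $Fe\ge rh$ then $\K(F,r;m,\rho)$ holds.
\end{lemma}
\begin{proof}
Let $g=\lfloor h/e\rfloor\ge2$ and $t=g+3\le2g+1$. We may assume $F=\lceil rh/e\rceil$, so that $\lambda=F/r$ lies in $[2,g+1]$. We construct an example with only $t$ distinct viewing directions $\nu_1,\dots,\nu_t$.

We first show that for generic $\nu_j$ and $\Phi$ the subspaces $E_j=\im\Phi(\nu_j)$ are generic. It suffices that the differential of $\Phi\mapsto(E_j)$ is onto at one point. Considering one column of $\dot\Phi$ at a time, this means that
\begin{equation}
\mathrm{Hom}(\C^3,\C^h)\to\textstyle\bigoplus_j\C^h/E_j,\qquad y\mapsto(y(\nu_j))_j,
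\label{eq:eval}
\end{equation}
is onto. Take $\Phi$ block diagonal, with $e$ blocks of size $b\times(b-1)$ where $b\in\{g,g+1\}$. Each block is $\mathrm{diag}(\ell_1(n),\dots,\ell_b(n))$ restricted to vectors with zero sum, for pairwise non-proportional linear forms $\ell_k$. The cokernel of the block is given by $y\mapsto\sum_ky_k/\ell_k(n)$. The functions $\sum_ky_k(n)/\ell_k(n)$ with linear $y_k$ form a space of dimension $2b+1$, two for each pole and one for the constants. Since $2b+1\ge t$, they take arbitrary values at $t$ generic points. Thus \eqref{eq:eval} is onto.

Next we construct a tuple $(C_j)$ that bounds \eqref{eq:schofield}, following \cite{casazza}. Let $\theta_k$ be the fractional part of $k\lambda$, so $\theta_0=\theta_r=0$. For $k=1,\dots,r$, list some copies of $\e_k$ and then, if $\theta_k\ne0$, the two unit vectors
\[
\sqrt{\theta_k/2}\;\e_k\pm\sqrt{1-\theta_k/2}\;\e_{k+1}.
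\]
The number of copies is the integer $\lambda+\theta_{k-1}-\theta_k\in[2,g+1]$, reduced by two if $\theta_{k-1}\ne0$. The listed vectors satisfy $\sum_iw_iw_i^T=\lambda I$, so there are $F$ of them. Each coordinate is used by at most $g+3=t$ vectors, and these are consecutive. The vectors with $i\equiv j\pmod t$ are therefore orthonormal. Let $C_j$ be their span, $F_j$ its dimension and $\Pi_j$ the orthogonal projection onto it.

For any $W\subset\C^r$ of dimension $u$, let $\Pi$ be the Hermitian projection with kernel $W$. Then
\[
\lambda(r-u)=\sum_j\tr(\Pi\Pi_j)\le\sum_j\rank(\Pi\Pi_j)=\sum_j\big(F_j-\dim(W\cap C_j)\big).
\]
Since $e\lambda\ge h$, no term in the maximum \eqref{eq:schofield} is positive.

Finally replace the $C_j$ by generic subspaces of the same dimensions. Let the $c_i$ run through a basis of each $C_j$, with viewing direction $\nu_j$. Then \eqref{eq:depth} implies $\psi(C_j)\subset E_j$ for all $j$. Hence $\psi=0$ and all $d_i=0$.
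\end{proof}

\subsection{The Fibonacci Staircase}
Let $s=F-r$ and choose $a_1,\dots,a_F$ spanning $\C^s$ with $\sum_ia_ic_i^T=0$. Generic $c_i$ correspond to generic $a_i$. Vectors $q_i$ have the form $\psi(c_i)$ exactly when $\sum_ia_i\otimes q_i=0$. Thus $\K$ says that
\begin{equation}
(d_i)\mapsto\sum_ia_i\otimes\Phi(n_i)d_i
\label{eq:gale}
\end{equation}
is injective. Its matrix is $\sum_{l=1}^3Z_l\otimes\Phi_l$, where $Z_l$ is the $s\times F$ matrix with columns $n_i^{(l)}a_i$. We first treat unrestricted $Z_l$, using the castling transform of \cite{sato} as in \cite{gls}.

\begin{lemma}\label{lem:kron}
Let $F,s,h,m$ be positive integers with $y=F/s>1$ and $x=h/m>1$. For generic $Z_l\in\C^{s\times F}$ and $\Phi_l\in\C^{h\times m}$, the matrix $\sum_{l=1}^3Z_l\otimes\Phi_l$ is injective if and only if $y\le\bar x$.
\end{lemma}
\begin{proof}
We use induction on $F+h$. If $y>x$ the matrix has more columns than rows, so assume $y\le x$. If $x\le2$, Lemma~\ref{lem:few} with $r=F-s$ and $e=h-m$ gives an injective example. If $x\ge3$ then $\Phi:\C^{3\times m}\to\C^h$ is injective. The condition is then that $(Z_l):\C^F\to\C^s\otimes\C^3$ is injective, that is $y\le3=\bar x$.

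Now let $2<x<3$. Let $Z\subset\C^s\otimes\C^3$ be the image of $(Z_l)$ and let $V=\ker\Phi\subset\C^3\otimes\C^m$. These are generic subspaces, and the kernel of our matrix is
\[
(Z\otimes\C^m)\cap(\C^s\otimes V).
\]
This is also the kernel of $\C^s\otimes V\to((\C^s\otimes\C^3)/Z)\otimes\C^m$, which is a generic map of the same type with parameters $(s,3s-F,m,3m-h)$. Its ratios are $y'=1/(3-y)$ and $x'=1/(3-x)$. By the definition of the $\mu_j$ we have $\overline{x'}=1/(3-\bar x)$. If $y>2$ the claim follows by induction. If $y\le2$ then $y\le\bar x$ and $y'\le1<x'$, so a single Kronecker product of two injective matrices is an injective example.
\end{proof}

\begin{corollary}\label{cor:K}
$\K(F,r;m,\rho)$ holds if and only if $F\ge\tau(m/\rho)\,r$.
\end{corollary}
\begin{proof}
With $\mu=m/\rho$ we have $x=3-1/\mu$ and $\bar x=3-1/\bar\mu$. The inequality is therefore equivalent to $y\le\bar x$, and it is necessary by Lemma~\ref{lem:kron}. For $\mu\le1$ it is sufficient by Lemma~\ref{lem:few}.

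For $\mu>1$ we have $\tau(\mu)<2$, so we may assume $F\le2r$. Then $2s\le F<3s$. Injectivity depends on the $Z_l$ only through the subspace $Z$, whose codimension is at most $s$. The tensors $a\otimes n$ form an irreducible projective variety of dimension $s+1$ that spans $\C^s\otimes\C^3$. Its intersection with a generic subspace of codimension at most $s$ spans that subspace \cite[Proposition 18.10]{harris}. A generic $Z$ thus has a basis of the form $a_i\otimes n_i$, and for this basis \eqref{eq:gale} is injective by Lemma~\ref{lem:kron}.
\end{proof}

\subsection{Uniqueness of the Shapes}
\begin{theorem}\label{thm:known}
Consider a generic scene with known cameras, and let $\tau=\tau(m/r)$. It has a continuum of reconstructions if $F<\tau r$, finitely many if $F\ge\tau r$, and exactly one if $F\ge\tau r+1$.
\end{theorem}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:finite} and Corollary~\ref{cor:K}. For the third, the first $F-1$ views leave finitely many candidates $V'$ for the span of the shapes, each of dimension $r$.

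Suppose that $V'$ explains the last image, that is $RX\in RV'$, for a set of positive measure of cameras $R$ and shapes $X\in V$. This set is semialgebraic and so has interior. Hence $RV\subset RV'$ for an open set of $R$. Generically $\dim RV=r$, which gives $RV=RV'$. Every $Y\in V'$ is then of the form $nd^T$ modulo $V$ for an open set of directions $n$. By $\K(F',1;m,r)$ with $F'\ge\tau$ we get $Y\in V$.

A generic last view therefore excludes every $V'\neq V$. Since each $R_i$ is injective on $V$, the shapes are determined.
\end{proof}

\paragraph{Remark.} Without noise, the reconstructions are precisely the global minimizers of \eqref{eq:relax}. The theorem applies however small the camera motion is, which is not the case for the nuclear norm. If all $n_i$ approach a unit vector $n$, the flat shapes $R_i^TM_i$ fit the data and approach $(I-nn^T)X_i$. For a generic scene this limit has strictly smaller nuclear norm than $X^\#$.

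\section{Unknown Cameras}
Multiplying all shapes on the right by an invertible matrix does not affect rigidity or uniqueness. For $m=3r$ we may therefore take $B(c)=c^T\otimes I_3$. Then \eqref{eq:flex} is the case $k=r$ of the system
\begin{equation}
\psi_l(c_i)=\ell_l(c_i)\,\omega_i+n_id_{il}^T\pmod{\C I_3},\qquad i\le F,\quad l\le k.
\label{eq:rot}
\end{equation}
Here $\ell=(\ell_1,\dots,\ell_k)$ are independent linear forms on $\C^r$, which we may take to be coordinates. Let $\U(F,r,k)$ be the statement that \eqref{eq:rot} generically has only the trivial solutions $\omega_i=\omega$, $\psi_l=\ell_l\,\omega$, $d_{il}=0$.

We need two facts. First, Corollary~\ref{cor:K} with $(m,\rho)=(3,1)$ gives, for generic data,
\begin{equation}
F\ge\tfrac85r\quad\text{and}\quad\psi(c_i)=n_id_i^T \!\!\pmod{\C I_3}\text{ for all }i\quad\Longrightarrow\quad\psi=0,\ d_i=0.
\label{eq:tight}
\end{equation}
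Second, for $n\ne0$,
\begin{equation}
\lambda I_3+\omega=nd^T\quad\Longrightarrow\quad\lambda=0,\ \omega=0,\ d=0.
\label{eq:ranktwo}
\end{equation}
Indeed, the symmetric part of $nd^T$ has rank at most two, so $\lambda=0$, and a skew-symmetric matrix cannot have rank one. By \eqref{eq:ranktwo}, adding views preserves $\U$.

\subsection{Three Small Scenes}
\begin{lemma}\label{lem:base}
$\U(3,1,1)$, $\U(6,3,3)$ and $\U(9,5,5)$ hold.
\end{lemma}
\begin{proof}
For $r=1$ take $c_i=1$ and $n_i=\e_i$. The symmetric part of $\psi(1)$ is scalar on each coordinate plane, hence scalar. Now \eqref{eq:ranktwo} shows that the solution is trivial.

In the other two cases $s=F-r$ is $3$ or $4$, and $F=3s-3$. By \eqref{eq:tight} it suffices to show that all $\omega_i$ are equal.

\emph{A dual system.} Take $a_i\in\C^s$ as in \eqref{eq:gale}. If the tensors $a_i\otimes n_i$ are independent, the linear maps $y:\C^s\to\C^3$ with $n_i^Ty(a_i)=0$ for all $i$ form a space of dimension $3s-F=3$. Use a basis of this space as the columns of a linear map $T:\C^s\to\C^{3\times3}$, so that $n_i^TT(a_i)=0$.

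Transpose \eqref{eq:rot}, multiply by $T(a_i)$ on the right and sum over $i$. The left side vanishes since $\sum_ia_ic_i^T=0$, and we obtain $\sum_ic_{il}\,\omega_iT(a_i)\in\im T$ for every $l$. The vectors $(c_{il})_i$ span all linear relations among the $a_i$. Hence there is a linear map $\chi$ with
\begin{equation}
\chi(a_i)=\omega_iT(a_i)\pmod{\im T}.
\label{eq:dual}
\end{equation}
By semicontinuity we need only one example in which the $a_i\otimes n_i$ are independent, $T$ is injective, and the solution space of \eqref{eq:dual} has dimension three.

\emph{The example.} Let $P:\C^s\to\C^{2\times3}$ and $\delta:\C^s\to\C^{1\times3}$ be generic linear maps, and let $T_\epsilon$ be $P$ stacked on $\epsilon\delta$. A generic $3\times3$ matrix pencil is diagonalizable, so after a change of basis $P(\e_j)=p_jq_j^T$ for $j=1,2,3$, with generic $p_j$ and $q_j$. By Bertini's theorem the cubic $\det T_1(a)$ is irreducible. Let $\mathcal S$ be its zero set. For generic $a\in\mathcal S$ the matrix $P(a)$ has rank two and
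\[
\delta(a)=v(a)^TP(a)
\]
for a unique $v(a)\in\C^2$. Choose generic $a_1,\dots,a_F\in\mathcal S$, and let $n_i$ span the left kernel of $T_\epsilon(a_i)$. Let $J$ be the rotation by $90^\circ$ and put $N(a)=JP(a)\bmod\im P$. The matrices $p_jq_j^T$ and $Jp_jq_j^T$ form a basis of $\C^{2\times3}$, so $N$ maps onto the quotient $\C^{6-s}$. We claim the following.

(i) \emph{If $y$ is linear and $y(a_i)$ lies in the column space of $T_1(a_i)$ for all $i$, then $y=T_1x$ for a constant vector $x$. The same holds for rows.} Each point imposes one linear condition on $y$. If it holds at all generic points of $\mathcal S$, then the cubic $\adj(T_1)y$ equals $\det(T_1)x$ for a constant $x$, so $y=T_1x$. Each new generic point therefore lowers the dimension by one until it reaches three. This takes $3s-3=F$ points.

(ii) \emph{If $\xi:\C^s\to\C^{6-s}$ is linear and $\xi(a_i)\in\C N(a_i)$ for $i<F$, then $\xi\in\C N$.} For $s=3$ the map $N^{-1}\xi$ has five eigenvectors in general position and is scalar. For $s=4$ each point imposes the single condition $\det(N(a),\xi(a))=0$. A quadric that vanishes on $\mathcal S$ is zero, which forces $\xi\in\C N$. Since $\xi$ has eight parameters, seven generic points suffice.

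By (i), for every $\epsilon\ne0$ the $a_i\otimes n_i$ are independent and we may take $T=T_\epsilon$. Write
$\omega_i=\left(\begin{smallmatrix}\theta_iJ&-\epsilon u_i\\ \epsilon u_i^T&0\end{smallmatrix}\right)$,
divide the last row of \eqref{eq:dual} by $\epsilon$, and set $\eta=\epsilon^2$. The system becomes
\begin{equation}
\chi(a_i)=\begin{pmatrix}\theta_iJP(a_i)-\eta\,u_i\delta(a_i)\\ u_i^TP(a_i)\end{pmatrix}\pmod{\im T_1}.
\label{eq:eta}
\end{equation}
Consider $\eta=0$. The first two rows and (ii) show that all $\theta_i$ are equal. After subtracting that solution, the last row and (i) leave a space of dimension three. The solution space thus has dimension four. The extra solution is $\theta_i=0$, $u_i=v(a_i)$. It rescales depth, as in the bas-relief ambiguity.

\emph{The extra solution does not persist.} Suppose that for generic $a_i$ the solution space of \eqref{eq:eta} has dimension at least four for all $\eta\neq0$. The rank is then constant near $\eta=0$, so the extra solution extends analytically in $\eta$. Differentiating the first two rows at $\eta=0$ gives a linear map $\xi$ with
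\begin{equation}
\xi(a)+v(a)\delta(a)\in\C N(a)\pmod{\im P}
\label{eq:obstruction}
\end{equation}
at $a=a_1,\dots,a_F$. By (ii), the first $F-1$ points determine $\xi$ up to a multiple of $N$. Varying $a_F$, we see that one fixed $\xi$ satisfies \eqref{eq:obstruction} for generic $a\in\mathcal S$.

Now let $a$ tend to $\e_1\in\mathcal S$. Since $\delta(\e_1)$ is not a multiple of $q_1^T$, we have $\|v(a)\|\to\infty$. Every limit $w$ of $v/\|v\|$ satisfies $w^Tp_1=0$ and is a non-zero multiple of $Jp_1$. Dividing \eqref{eq:obstruction} by $\|v\|$ shows that $Jp_1\delta(\e_1)$ and $Jp_1q_1^T$ are dependent modulo $\im P$. However, $Jp_1$ is not parallel to any $p_j$, so these two matrices are independent modulo the span of the $p_jq_j^T$. For $s=4$ they remain independent modulo the additional generic matrix $P(\e_4)$. This contradiction shows that some $\epsilon\ne0$ gives the required example.
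\end{proof}

\subsection{Gluing Scenes Together}
\begin{lemma}\label{lem:glue}
$\U(F,r,r)$ holds if and only if $F\ge\frac85r+1$.
\end{lemma}
\begin{proof}
The system has $8r^2+3F+3rF$ unknowns and $8rF$ equations, so $\U$ requires $F(5r-3)\ge8r^2-3$. This fails when $5F\le8r+4$, because $(8r+4)(5r-3)<5(8r^2-3)$.

For sufficiency, suppose that $F_j\ge\frac85r_j$ and that $\U(F_j+1,r_j,r_j)$ holds for $j=1,2$. We show that $\U(F_1+F_2+1,r,r)$ holds for $r=r_1+r_2$. Take generic real data $(c_i,n_i)$ and $(c_i',n_i')$ for the two parts, and rotate the second so that their last viewing directions agree. Use the first $F_1$ views with coefficients $(c_i,0)$, the first $F_2$ views with coefficients $(0,c_i')$, and one shared view with coefficients $(c_{F_1+1},c'_{F_2+1})$.

For $l\le r_1$, \eqref{eq:tight} applied to the second group shows that $\psi_l$ vanishes on $0\oplus\C^{r_2}$, as do the corresponding $d_{il}$. The remaining equations with $l\le r_1$ are those of the first part, so their solution is trivial. The same holds for $l>r_1$, and the two rotations agree in the shared view.

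Lemma~\ref{lem:base} provides the parts $(r_j,F_j)=(1,2)$, $(3,5)$ and $(5,8)$. Write $r$ as a sum of fives and a remainder $0$, $1$, $1+1$, $3$ or $3+1$. In each case $\sum_jF_j=\lceil 8r/5\rceil$.
\end{proof}

With slightly more views, a bounded number of basis shapes already determines the rotations.

\begin{lemma}\label{lem:chain}
If $k<r$ is a positive multiple of $5$ and $F\ge(\frac85+\frac1{k-1})r+2$, then $\U(F,r,k)$ holds.
\end{lemma}
\begin{proof}
Write $\C^r=W_1\oplus\dots\oplus W_b$ with $b=\lceil r/k\rceil$, where all summands except possibly the last have dimension $k$. Choose $\ell:\C^r\to\C^k$ injective on each $W_j$. Use $\lceil\frac85\dim W_j\rceil+1$ generic views with coefficients in $W_j$. After a linear change of the $\ell_l$, their restrictions to $W_j$ are coordinates or zero. Lemma~\ref{lem:glue} and \eqref{eq:tight} then show that on $W_j$ the solution is trivial, with some rotation $\omega^{(j)}$.

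Now add a view with coefficients $\sum_jw_j$, where $j$ runs over at most $k$ indices, $w_j\in W_j$, and the $\ell(w_j)$ are independent. If its rotation is $\omega$, then \eqref{eq:rot} reads
\[
\sum_j\ell_l(w_j)\,(\omega^{(j)}-\omega)=nd_l^T\pmod{\C I_3},\qquad l\le k.
\]
By independence and \eqref{eq:ranktwo}, these $\omega^{(j)}$ all equal $\omega$, and $d_l=0$. Thus $\lceil(b-1)/(k-1)\rceil$ such views make the whole solution trivial. Since $(b-1)k<r$, the number of views used is
\[
\lceil\tfrac85r\rceil+b+\lceil\tfrac{b-1}{k-1}\rceil<(\tfrac85+\tfrac1{k-1})r+3\le F+1.\qedhere
\]
\end{proof}

\subsection{Uniqueness of Cameras and Shapes}
Appending a zero column to all basis shapes does not change whether a scene is rigid. Indeed, the new equations $\psi'(c_i)=d_i'n_i$ are decoupled from the old ones. A solution of them gives the solution $\psi=\psi'\e_1^T$, $\omega_i=0$, $d_i=d_i'\e_1$ of the old system, so it vanishes if the old scene is rigid. Generic rigidity is therefore preserved when $m$ increases, and does not depend on $m$ once $m\ge3r$. We can now prove our main result.

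\begin{theorem}\label{thm:main}
Consider a generic scene with unknown cameras. If $F<\frac85r+1$, it has a continuum of reconstructions for every $m$. If $m\ge3r$, it has finitely many when $F\ge\frac85r+1$ and exactly one when $F\ge\frac85r+2$.
\end{theorem}
\begin{proof}
By the above and Lemmas~\ref{lem:finite} and~\ref{lem:glue}, only uniqueness remains. We may take $B(c)=[\,c^T\otimes I_3\ \ 0\,]$. Up to orthogonal transformations, the first $F-1$ views leave finitely many candidate shape spaces $V'$ of dimension $r$. A generic last view excludes $V'$ unless, for an open set of $(c,R)$, there are $(c',R')$ with
\[
[\,c^T\otimes R\ \ 0\,]=(c'^T\otimes R')\,\mathbf B'.
\]
Here $\mathbf B'$ is the $3r\times m$ stack of a basis of $V'$. The rows on the left span $\R^{3r}\times0$, so $\mathbf B'=[\,G^{-1}\ \ 0\,]$ for an invertible $G$, and $(c^T\otimes R)G=c'^T\otimes R'$.

Thus $G$ maps an open set of rank one tensors in $\R^r\otimes\R^3$ to rank one tensors. By polynomial identity it does so for all complex ones. By the theorem of Marcus and Moyls~\cite{marcus}, such a map is a Kronecker product $A\otimes H$, possibly combined with an exchange of the two factors when $r=3$. An exchange is impossible, since the two independent rows of $(c^T\otimes R)G$ would then share both factors. So $G=A\otimes H$, and we can take $A$ and $H$ real.

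Now $RH$ is a multiple of a camera for an open set of $R$. Hence $HH^T$ is scalar, and we may scale $H$ to be orthogonal. This gives $V'=H^TV$, so every reconstruction is equivalent to one with shapes in $V$. For such a reconstruction $c_i'^T\otimes R_i'=c_i^T\otimes R_i$, which forces $(c_i',R_i')=\pm(c_i,R_i)$.
\end{proof}

For smaller $m$, Theorem~\ref{thm:known} shows that $F\ge\tau(m/r)\,r$ is necessary. The next result is a converse up to additive constants.

\begin{theorem}\label{thm:tradeoff}
Let $m>r/2$ and $F\ge\tau(m/r)\,r+2$. A generic scene with $F$ views, $m+26$ points and unknown cameras has exactly one reconstruction.
\end{theorem}
\begin{proof}
Since $\tau\ge\frac85$, Theorem~\ref{thm:main} applies if $m+26\ge3r$. Assume otherwise and put $\mu=m/r<3$. We have
\[
\tau(\mu)-\frac85\ \ge\ \frac{3\mu-1}{2\mu-1}-\frac85=\frac{3-\mu}{5(2\mu-1)}.
\]
Let $k$ be the smallest multiple of $5$ with $k\ge1+5(2\mu-1)/(3-\mu)$. Then $\frac85+\frac1{k-1}\le\tau(\mu)$ and
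\[
(3-\mu)k<6(3-\mu)+5(2\mu-1)=13+4\mu<25.
\]
Since $(3-\mu)r>26$ we get $k<r$, so $\U(F,r,k)$ holds by Lemma~\ref{lem:chain}.

Let $m'=\lceil\mu(r-k)\rceil$ and take a generic basis $B'$ of $r-k$ shapes with $m'$ points. The basis
\[
B(c)=[\,c_1I_3\ \cdots\ c_kI_3\ \ B'(c_{k+1},\dots,c_r)\,],
\]
where the subscripts denote coordinates of $c$, has $3k+m'\le m+25$ points. On the first $3k$ columns \eqref{eq:flex} is \eqref{eq:rot}. After subtracting a trivial solution, this part vanishes and all $\omega_i=0$. The other part then vanishes by $\K(F,r;m',r-k)$, which holds since $m'/(r-k)\ge\mu$. Generic scenes with $m+25$ points are therefore rigid.

We use the last point to obtain uniqueness. For a reconstruction with cameras $R_i'$ and coefficients $c_i'$, let $L'\subset\R^{2F}$ be the column space of the matrix with block rows $c_i'^T\otimes R_i'$. It contains the image track of every point. By Lemma~\ref{lem:finite} the first $m+25$ points have finitely many reconstructions, all of rank $r$, so they leave finitely many candidates for $L'$. The last track is a generic vector in the true space $L$. Hence every reconstruction of the whole scene has $L\subset L'$.

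This inclusion says that the cameras $R_i'$ also belong to a reconstruction of the scene with the true $R_i$ and $c_i$ and the basis $c^T\otimes I_3$. By Theorem~\ref{thm:main} they are equivalent to the true cameras. Theorem~\ref{thm:known} then determines the shapes.
\end{proof}

\section{A Linear Method for Known Cameras}
Along the whole staircase the reconstruction can be computed directly. Pick any generic basis $B^0$ of $r$ shapes, and solve the homogeneous linear system
\begin{equation}
M_iG=R_iB^0(c_i'),\qquad i=1,\dots,F,
\label{eq:linear}
\end{equation}
for $G\in\R^{m\times m}$ and $c_i'\in\R^r$. Let $\mathcal C\subset\R^F$ be spanned by the vectors $(c'_{ik})_i$ over all $k$ and all solutions. Then solve the linear equations $R_iX_i=M_i$ with the columns of $X^\#$ restricted to $\mathcal C$.

\begin{theorem}\label{thm:linear}
If $m>\varphi^2r$ and $F\ge\tau(m/r)\,r$, then a generic scene with known cameras has exactly one reconstruction, and this procedure returns it.
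\end{theorem}
\begin{proof}
For $m>\varphi^2r$ the group $GL_r\times GL_m$ has a dense open orbit in $\C^r\otimes\C^3\otimes\C^m$; see \cite{kac} or \cite[Proposition 2.7]{gls}. Consider any reconstruction, with basis $B$ and coefficients $c_i$. By Lemma~\ref{lem:finite} it is depth rigid and $B$ lies in this orbit. So $B(c)G_0=B^0(A_0c)$ for invertible complex matrices $G_0$ and $A_0$, and $(G_0,A_0c_i)$ is a complex solution of \eqref{eq:linear}.

Conversely, every solution satisfies
\[
B(c_i)GG_0^{-1}-B(A_0^{-1}c_i')=n_id_i^T
\]
for some $d_i$. This is \eqref{eq:depth} with $\psi(c)=B(c)GG_0^{-1}$. Hence $d_i=0$, and $c_i'$ is a linear function of $c_i$. Since \eqref{eq:linear} is a real system, it follows that $\mathcal C$ is the column space of $X^\#$. The difference of two solutions of the second system also solves \eqref{eq:depth}, so it vanishes. The procedure therefore returns the reconstruction we started from, which was arbitrary.
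\end{proof}

\section{Conclusions}
A rank constraint alone determines a generic deforming shape with enough points from about $1.6$ views per basis shape, and no method can use fewer. For known cameras we obtained the exact trade-off between views and points. It describes, to within one view, when the true scene is the only global minimizer of the fixed-rank relaxation \eqref{eq:relax}, although no RIP holds.

The results concern exact data and global minimizers, and do not address the convergence of local methods. We have not decided whether the extra view in Theorems~\ref{thm:known} and~\ref{thm:main} is needed in general, and the constants in Theorem~\ref{thm:tradeoff} are not optimized. It also remains open whether unknown cameras can be computed in polynomial time from $O(r)$ orthographic views.

\end{document}
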